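# A Short Existence Proof for Quasi-Variational Inequalities with Non-Compact Valued Constraint Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussel and Sultana proved that a uniformly coercive quasi-variational inequality on a closed convex subset of $\mathbb{R}^n$ is solvable if the operator is pseudomonotone and locally upper sign-continuous, and the constraint map is closed and lower semi-continuous with convex values of non-empty interior. We give a short proof of this theorem. It applies the KKM lemma once, to a field of unit vectors that need not be continuous, and it uses no existence or stability result for variational inequalities. The proof requires only quasimonotonicity. It therefore also gives the quasimonotone version of their theorem, without the assumption of dual lower semi-continuity.

*Keywords:* Quasi-variational inequality, Quasimonotone maps, Upper sign-continuity, Coercivity conditions, KKM lemma

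*MSC:* 49J40, 47H04, 90C33

## 1. Introduction

Let $D$ be a non-empty closed convex subset of $\mathbb{R}^n$ and let $T : D \rightrightarrows \mathbb{R}^n$ be a set-valued map. The Stampacchia variational inequality asks for $x \in D$ and $x^* \in T(x)$ such that $\langle x^*, y-x\rangle \ge 0$ for all $y \in D$. In generalized Nash games and other models, the feasible set moves with the unknown point and is described by a map $K : D \rightrightarrows D$. This leads to the quasi-variational inequality $QVI(T,K)$: find $x \in D$ such that

$$x \in K(x) \quad\text{and}\quad \exists\, x^* \in T(x) \text{ with } \langle x^*, y-x\rangle \ge 0,\ \forall\, y \in K(x).$$

For a fixed unbounded feasible set, existence under generalized monotonicity and coercivity was studied in [3, 5]. For a moving feasible set inside a compact set $D$, it was studied by Aussel and Cotrina [2]. Aussel and Sultana [4] combined the two settings. Their main result [4, Theorem 1] concerns pseudomonotone operators. A companion result [4, Theorem 3] concerns quasimonotone operators that are also dually lower semi-continuous.

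The proof in [4] truncates $K$ by a ball, shows that the truncated map is lower semi-continuous, and considers the solution map of the resulting parametric variational inequality. This map has non-empty values by the existence theory of [3]. Its values are convex because Stampacchia and Minty solutions coincide [1, Lemma 3.1], and its graph is closed by a stability theorem [1, Proposition 4.2]. Himmelberg's theorem then supplies a fixed point. The quasimonotone case needs a second stability theorem.

Later work has extended the theory to quasi-equilibrium problems [8, 9, 10]. The closest to our subject is that of Cotrina, Hantoute and Svensson [9]. They replace the solution map by a map glued along the fixed point set of $K$, and use several lower semi-continuity lemmas together with the theorems of Michael and Himmelberg. Their result [9, Theorem 4.1] allows constraint sets with empty interior. It assumes, however, that $T$ is compact-valued and properly quasimonotone and that an auxiliary map is lower semi-continuous.

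The purpose of this note is to prove both theorems of Aussel and Sultana by one direct argument. To each point $x$ we attach a unit vector: a normalized element of $T(x)$ if $x \in K(x)$, and a vector separating $x$ from $K(x)$ otherwise. The KKM lemma gives a point $\bar x$ at which this field satisfies a variational inequality in a limiting sense. Moving a test point slightly makes the inequality strict. This one strict inequality forces $\bar x \in K(\bar x)$, and it is also the premise that quasimonotonicity requires. No solution map, truncated constraint map or continuous selection is involved.

Section 2 contains the definitions and the classical facts that we use. The coercivity condition is recalled in Subsection 3.1, and the existence theorem is proved in Subsection 3.2. Section 4 applies the same argument to generalized Nash equilibrium problems.

## 2. Preliminaries

We write $B(0,r)$ and $\bar B(0,r)$ for the open and closed balls of $\mathbb{R}^n$ with center $0$ and radius $r$, and $]x,y[\; = \{x+t(y-x) : 0<t<1\}$. Let $D \subseteq \mathbb{R}^n$ be non-empty, closed and convex.

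A map $K : D \rightrightarrows D$ is *closed* if its graph is closed. It is *lower semi-continuous* if, whenever $x_k \to x$ in $D$ and $z \in K(x)$, there are $z_k \in K(x_k)$, for large $k$, with $z_k \to z$. We put $\operatorname{Fix} K = \{x \in D : x \in K(x)\}$.

A map $T : D \rightrightarrows \mathbb{R}^n$ is

- *pseudomonotone* if, for all $x,y \in D$, $x^* \in T(x)$ and $y^* \in T(y)$,
$$\langle x^*, y-x\rangle \ge 0 \ \Rightarrow\ \langle y^*, y-x\rangle \ge 0;$$
- *quasimonotone* if, for all such $x,y,x^*,y^*$,
$$\langle x^*, y-x\rangle > 0 \ \Rightarrow\ \langle y^*, y-x\rangle \ge 0.$$

A map $\Phi : V \rightrightarrows \mathbb{R}^n$ on a convex set $V$ is *upper sign-continuous* [13] if, for all $x,y \in V$,

$$\Big(\langle w^*, y-x\rangle \ge 0,\ \ \forall\, w \in\, ]x,y[,\ \forall\, w^* \in \Phi(w)\Big) \ \Rightarrow\ \sup_{x^* \in \Phi(x)} \langle x^*, y-x\rangle \ge 0.$$

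As in [1, 4], $T$ is *locally upper sign-continuous* on $D$ if every $x \in D$ has a convex neighbourhood $V_x$ in $D$ and an upper sign-continuous map $\Phi_x : V_x \rightrightarrows \mathbb{R}^n$ such that each $\Phi_x(v)$ is a non-empty convex compact subset of $T(v)\setminus\{0\}$. In particular, every $T(x)$ then contains a non-zero vector.

We denote by $QVI^*(T,K)$ the set of solutions of $QVI(T,K)$ for which $x^*$ can be chosen non-zero.

The following three classical facts are all that we quote.

**Convex sets.** Let $Q \subseteq \mathbb{R}^n$ be non-empty and convex. If $x \notin Q$, some unit vector $u$ satisfies $\langle u, z-x\rangle \le 0$ for all $z \in Q$. If $y_0 \in Q$ and $y \in \operatorname{int} Q$, then $]y_0,y[\; \subseteq \operatorname{int} Q$. Hence $\operatorname{int} Q$, if non-empty, is dense in $Q$.

**KKM lemma** [12]. Let $C \subseteq \mathbb{R}^n$ be non-empty, convex and compact, and let $E(y)$, $y \in C$, be closed subsets of $C$. If $\operatorname{conv}\{y_1,\dots,y_m\} \subseteq \bigcup_i E(y_i)$ for all $y_1,\dots,y_m \in C$, then $\bigcap_{y \in C} E(y) \neq \emptyset$.

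**Minimax theorem** (bilinear case of [16]). Let $A, Y \subseteq \mathbb{R}^n$ be non-empty and convex, with $A$ compact. If $\max_{a \in A}\langle a,v\rangle \ge 0$ for every $v \in Y$, then some $a \in A$ satisfies $\langle a,v\rangle \ge 0$ for all $v \in Y$.

## 3. Main Results

### 3.1. The Coercivity Condition

We use the condition of [4, Definition 1] unchanged.

**Definition 1.** The problem $QVI(T,K)$ satisfies the *uniform coercivity condition* $(\bar C^u)$ if:

(a) for each $\mu \in D$ there is $\rho_\mu > 0$ such that

$$(\bar C_\mu)\qquad \begin{array}{l}\forall\, x \in K(\mu)\setminus \bar B(0,\rho_\mu),\ \exists\, y \in K(\mu) \text{ with } \|y\|<\|x\| \\ \text{and } \langle x^*, x-y\rangle \ge 0 \text{ for all } x^* \in T(x);\end{array}$$

(b) there is $\rho > \sup_{\mu \in D}\rho_\mu$ such that $\bar B(0,\rho)$ meets $K(\mu)$ for every $\mu \in D$.

### 3.2. General Existence Result

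**Theorem 1.** *Let $D$ be a non-empty closed convex subset of $\mathbb{R}^n$, and let $T : D \rightrightarrows \mathbb{R}^n$ and $K : D \rightrightarrows D$. Then $QVI^*(T,K)$ is non-empty provided that:*

*(i) $T$ is quasimonotone and locally upper sign-continuous on $D$;*

*(ii) $K$ is lower semi-continuous, its values are convex with non-empty interior, and $\operatorname{Fix} K$ is closed;*

*(iii) the uniform coercivity condition $(\bar C^u)$ holds.*

Every pseudomonotone map is quasimonotone, and $\operatorname{Fix} K$ is closed whenever $K$ is closed. So Theorem 1 contains both [4, Theorem 1] and [4, Theorem 3].

The proof starts from a consequence of the KKM lemma in which nothing is assumed about the map.

**Lemma 1.** *Let $C \subseteq \mathbb{R}^n$ be non-empty, convex and compact, and let $g : C \to \mathbb{R}^n$ be any map. There exists $\bar x \in C$ such that, for each $y \in C$, some sequence $x_k \to \bar x$ in $C$ satisfies $\langle g(x_k), y-x_k\rangle \ge 0$ for all $k$.*

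*Proof.* Let $E(y)$ be the closure of $\{x \in C : \langle g(x), y-x\rangle \ge 0\}$. If $x = \sum_i \lambda_i y_i$ is a convex combination of points of $C$, then $\sum_i \lambda_i \langle g(x), y_i-x\rangle = 0$, so $x \in E(y_i)$ for some $i$. By the KKM lemma, there is a point $\bar x$ lying in every $E(y)$. $\square$

*Proof of Theorem 1.* **Step 1: choice of $\bar x$.** Fix $r > \rho$. The set $C = D \cap \bar B(0,r)$ is non-empty, convex and compact. For each $x \in C$, choose a unit vector $g(x)$ such that

$$g(x) = x^*/\|x^*\| \ \text{ for some } x^* \in T(x)\setminus\{0\}, \qquad \text{if } x \in K(x), \tag{1}$$

$$\langle g(x), z-x\rangle \le 0 \ \text{ for all } z \in K(x), \qquad \text{if } x \notin K(x). \tag{2}$$

Let $\bar x$ be given by Lemma 1, and let $V = V_{\bar x}$ and $\Phi = \Phi_{\bar x}$ be given by local upper sign-continuity. Put

$$h(y) = \max_{x^* \in \Phi(\bar x)} \langle x^*, y-\bar x\rangle, \qquad \Omega = B(0,r) \cap \operatorname{int} K(\bar x) \subseteq C.$$

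The function $h$ is convex and continuous on $\mathbb{R}^n$. The set $\Omega$ is non-empty, since the open ball $B(0,r)$ meets $K(\bar x)$ and $\operatorname{int} K(\bar x)$ is dense in $K(\bar x)$.

**Step 2: $\bar x \in K(\bar x)$ and $h \ge 0$ on $\Omega$.** Let $y \in \Omega$ and take the corresponding sequence $x_k \to \bar x$ from Lemma 1. Passing to a subsequence, we may assume that $g(x_k)$ converges to a unit vector $u$. Then $\langle u, y-\bar x\rangle \ge 0$. For every small $\varepsilon > 0$, the point $z = y+\varepsilon u$ lies in $K(\bar x)$ and satisfies

$$\langle u, z-\bar x\rangle > 0. \tag{3}$$

By lower semi-continuity, there are $z_k \in K(x_k)$ with $z_k \to z$. For large $k$, (3) gives $\langle g(x_k), z_k-x_k\rangle > 0$, which rules out case (2). Thus $x_k \in K(x_k)$ and (1) holds at $x_k$ for large $k$. Since $\operatorname{Fix} K$ is closed, $\bar x \in K(\bar x)$.

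Now let $w \in\, ]\bar x,z[$ and $w^* \in T(w)$. For large $k$, (3) also gives $\langle g(x_k), w-x_k\rangle > 0$, so $\langle w^*, w-x_k\rangle \ge 0$ by (1) and quasimonotonicity. In the limit, $\langle w^*, w-\bar x\rangle \ge 0$. Therefore

$$\langle w^*, z-\bar x\rangle \ge 0, \qquad \forall\, w \in\, ]\bar x,z[,\ \forall\, w^* \in T(w).$$

Pick $z' \in\, ]\bar x,z[\, \cap V$. Upper sign-continuity of $\Phi$ yields $h(z') \ge 0$. As $z-\bar x$ is a positive multiple of $z'-\bar x$, we get $h(z) \ge 0$. Letting $\varepsilon \to 0$ gives $h(y) \ge 0$.

**Step 3: conclusion.** There is $y_0 \in K(\bar x) \cap B(0,r)$ with $h(y_0) \le 0$. Indeed, if $\|\bar x\| < r$, take $y_0 = \bar x$. If $\|\bar x\| = r$, apply $(\bar C_{\bar x})$ to $x = \bar x$, which is allowed because $\bar x \in K(\bar x)$ and $r > \rho_{\bar x}$.

Let $y \in \operatorname{int} K(\bar x)$. For small $t > 0$, the point $(1-t)y_0+ty$ lies in $\Omega$, so

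$$0 \le h\big((1-t)y_0+ty\big) \le (1-t)h(y_0)+t\,h(y) \le t\,h(y).$$

Hence $h \ge 0$ on $\operatorname{int} K(\bar x)$, and by continuity on $K(\bar x)$. The minimax theorem, with $A = \Phi(\bar x)$ and $Y = K(\bar x)-\bar x$, gives $x^* \in \Phi(\bar x) \subseteq T(\bar x)\setminus\{0\}$ such that $\langle x^*, y-\bar x\rangle \ge 0$ for all $y \in K(\bar x)$. $\square$

The additional hypothesis of [4, Theorem 3] is that $T$ be *dually lower semi-continuous*: for $x \in D$ and $y_k \to y$ in $D$,

$$\liminf_k \sup_{y_k^* \in T(y_k)} \langle y_k^*, x-y_k\rangle \le 0 \ \Rightarrow\ \sup_{y^* \in T(y)} \langle y^*, x-y\rangle \le 0.$$

The next example is covered by Theorem 1, but neither by [4, Theorem 1] nor by [4, Theorem 3].

**Example 1.** Let $D = [0,\infty[^2$, let $K(\mu) = \{y \in D : y_1+y_2 \ge 1-\mu_1\}$, and let

$$T(x) = \left\{\frac{(-x_2,\,x_1)}{x_1+x_2}\right\} \ \text{ for } x \ne 0, \qquad T(0) = \operatorname{conv}\{(-1,0),(0,1)\}.$$

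If $x,y \ne 0$, then $\langle x^*, y-x\rangle$ and $\langle y^*, y-x\rangle$ both have the sign of $x_1y_2-x_2y_1$. If $x = 0$ or $y = 0$, at least one of them vanishes. So $T$ is quasimonotone. It is upper semi-continuous with convex compact values that omit $0$, and hence locally upper sign-continuous.

The map $K$ is closed and satisfies (ii). Condition $(\bar C^u)$ holds with $\rho_\mu = 2$, $y = x/2$ and $\rho = 3$. Thus Theorem 1 applies, and indeed $(1,0)$ is a solution.

Now take $x = (1,1)$, $y = 0$ and $y^* = (0,1)$. Then $\langle x^*, y-x\rangle = 0$ and $\langle y^*, y-x\rangle = -1$, so $T$ is not pseudomonotone. With $y_k = x/k$ we have $\langle y_k^*, x-y_k\rangle = 0$ but $\langle y^*, x-y\rangle = 1$, so $T$ is not dually lower semi-continuous.

**Remark 1.** a) Several ingredients of the proof come from earlier work.

- Passing to closures in the KKM lemma, as in Lemma 1, goes back to Brézis, Nirenberg and Stampacchia [7].
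- Treating points differently according to whether $x \in K(x)$ is a standard device for generalized games [6, 11], and it is used in [9]. Closedness of $\operatorname{Fix} K$ as a hypothesis appears in [9, 11, 14].
- For a fixed feasible set, the choice (1)–(2) is the usual cut of the ellipsoid method for variational inequalities (see [15]).
- The passage from a Minty inequality to a solution, through sign-continuity and the minimax theorem, follows [3]. The use of the point $y_0$ follows [3, 4].

The contribution here is to apply Lemma 1 to the field (1)–(2), and to obtain both feasibility and the Minty inequality from (3).

b) The non-empty interior of $K(\bar x)$ is what permits the perturbation $y+\varepsilon u$. The separate results of [4, Subsection 3.3], on product constraint maps with single-valued factors, are not treated in this note.

## 4. Application to GNEP

Consider $N$ players. Player $\nu$ chooses $x^\nu$ in a non-empty closed convex set $D_\nu \subseteq \mathbb{R}^{n_\nu}$, and $x^{-\nu}$ denotes the choices of the others. Put $n = \sum_\nu n_\nu$ and $D = \prod_\nu D_\nu$. Each player has a cost $\theta_\nu : \mathbb{R}^n \to \mathbb{R}$ and a constraint map $K_\nu : \prod_{i \ne \nu} D_i \rightrightarrows D_\nu$. The generalized Nash equilibrium problem (GNEP) asks for $\bar x \in D$ such that each $\bar x^\nu$ minimizes $\theta_\nu(\cdot,\bar x^{-\nu})$ over $K_\nu(\bar x^{-\nu})$.

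For differentiable costs, set

$$F(x) = \big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N, \qquad K(x) = \prod_\nu K_\nu(x^{-\nu}).$$

The map $F$ need not be quasimonotone, but continuity can replace quasimonotonicity in Step 2. This recovers the case of [4, Theorem 5] in which all constraint sets have non-empty interior (see also [9, Theorem 4.2]).

**Theorem 2.** *Suppose that each $\theta_\nu$ is continuously differentiable and convex in $x^\nu$, and that each $K_\nu$ is closed and lower semi-continuous, with convex values of non-empty interior. If $QVI(F,K)$ satisfies $(\bar C^u)$, then the GNEP has a solution.*

*Proof.* It suffices to solve $QVI(F,K)$. Indeed, if $\bar x$ is a solution and $y^\nu \in K_\nu(\bar x^{-\nu})$, then $y = (y^\nu,\bar x^{-\nu}) \in K(\bar x)$, and convexity gives $\theta_\nu(y)-\theta_\nu(\bar x) \ge \langle F(\bar x), y-\bar x\rangle \ge 0$.

A zero of $F$ in $\operatorname{Fix} K$ solves $QVI(F,K)$, so assume that there is none. The map $K$ satisfies (ii). Define $g$, $\bar x$ and $\Omega$ as in Step 1 with $T = F$, and put $h(y) = \langle F(\bar x), y-\bar x\rangle$.

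Let $y \in \Omega$. The first two paragraphs of Step 2 do not use (i), and they show that $\bar x \in K(\bar x)$ and that (1) holds at $x_k$ for large $k$. For such $k$ we have $\langle F(x_k), y-x_k\rangle \ge 0$, so $h(y) \ge 0$ by continuity of $F$. Step 3 extends this inequality to all $y \in K(\bar x)$. $\square$

## References

[1] D. Aussel, J. Cotrina, Stability of quasimonotone variational inequality under sign-continuity, J. Optim. Theory Appl. 158 (2013) 653–667.

[2] D. Aussel, J. Cotrina, Quasimonotone quasivariational inequalities: existence results and applications, J. Optim. Theory Appl. 158 (2013) 637–652.

[3] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004) 445–450.

[4] D. Aussel, A. Sultana, Quasi-variational inequality problems with non-compact valued constraint maps, J. Math. Anal. Appl. 456 (2017) 1482–1494.

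[5] M. Bianchi, N. Hadjisavvas, S. Schaible, Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities, J. Optim. Theory Appl. 122 (2004) 1–17.

[6] A. Borglin, H. Keiding, Existence of equilibrium actions and of equilibrium: a note on the 'new' existence theorems, J. Math. Econom. 3 (1976) 313–316.

[7] H. Brézis, L. Nirenberg, G. Stampacchia, A remark on Ky Fan's minimax principle, Boll. Un. Mat. Ital. (4) 6 (1972) 293–300.

[8] M. Castellani, M. Giuli, A coercivity condition for nonmonotone quasiequilibria on finite-dimensional spaces, J. Global Optim. 75 (2019) 163–176.

[9] J. Cotrina, A. Hantoute, A. Svensson, Existence of quasi-equilibria on unbounded constraint sets, Optimization 71 (2022) 337–354. Theorem numbers refer to the preprint, Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116.

[10] J. Cotrina, A. Svensson, Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769.

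[11] P. Cubiotti, Existence of Nash equilibria for generalized games without upper semicontinuity, Internat. J. Game Theory 26 (1997) 267–273.

[12] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[13] N. Hadjisavvas, Continuity and maximality properties of pseudomonotone operators, J. Convex Anal. 10 (2003) 459–469.

[14] B. T. Kien, N. C. Wong, J. C. Yao, On the solution existence of generalized quasivariational inequalities with discontinuous multifunctions, J. Optim. Theory Appl. 135 (2007) 515–530.

[15] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, Math. Oper. Res. 10 (1985) 515–522.

[16] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.
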